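# INVERTIBLE BUT UNREACHABLE: ORACLE LIMITS OF THE CRYPTOGRAPHIC BARRIER TO LANGUAGE GENERATION WITH FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is one-wayness still the only obstacle to language generation when the source of examples can react to the generator? For i.i.d. examples, recent work shows that posterior samples help precisely if one-way functions exist. We determine how far relativizing proofs can carry this equivalence, in terms of the number $d$ of times the generator refreshes its posterior. With feedback, it holds for $d=1$ and fails relative to an oracle for $d=2$. For constant $d$, one can still conclude that infinitely-often one-way functions exist. For every efficiently computable $d\to\infty$ that also fails, relative to an oracle under which every circuit can be inverted in distribution in polynomial time. In that world, removing $d$ refreshes from our example costs $n^{2^{\Theta(d)}}$ steps for $n$-bit descriptions, until the cost becomes exponential. For each $\epsilon>0$ the oracle can be chosen so that Thompson sampling, with one bit of feedback per round and at most $\lceil\log n\rceil$ refreshes, identifies a regular language with certainty, while every uniform generator running for $2^{(1-\epsilon)n}$ steps finds a new word with probability $2^{-\Omega(n)}$. Such sources must be repetitive. Hardness for an efficient source that shows $\Omega(n/\log n)$ distinct words implies one-way functions with no statistical premise, and our examples show that this threshold is sharp for relativizing proofs.

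## 1 INTRODUCTION

In the generation problem of Kleinberg & Mullainathan (2024), words of a hidden language arrive one at a time, and the task is to output a member that has not yet arrived. Anonymous (2026) studies its average-case complexity and proves that one-way functions exist if and only if posterior samples make some hard family easy. Their converse replaces the posterior by an inverter for the map that produced the data. It allows later examples to depend on the generator's outputs, but the posterior is consulted at one round only, after an i.i.d. prefix.

A Bayesian agent in a dialogue would draw a hypothesis, act on it, observe the response, and draw again. This is Thompson sampling (Thompson, 1933). We ask whether the converse extends to such agents. Call each round at which new posterior draws arrive a *refresh*.

**Theorem 1.1** (Limits of the barrier, informal). *Consider families with $n$-bit descriptions and an efficient source that may read the generator's outputs. Suppose that a generator with $d(n)$ refreshes finds a new word with inverse-polynomial probability, while every efficient generator has negligible success. Then:*

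| Setting | This implies | Relative to some oracle, it does not imply |
|---|---|---|
| $d=1$, or the source ignores the outputs, or it shows $\Omega(n/\log n)$ distinct words to an efficient generator | one-way functions | |
| constant $d\ge2$ | infinitely-often one-way functions | one-way functions |
| any efficiently computable $d\to\infty$ | | auxiliary-input one-way functions |

*The counterexamples consist of regular languages, and their sources can show any efficiently computable number $2\le k=o(n/\log n)$ of distinct words. In the last row, the time needed to do without the refreshes can be $n^{2^{\Theta(d)}}$, and it reaches $2^{(1-\epsilon)n}$ at $d=\lceil\log n\rceil$.*

**Why feedback matters.** An inverter is accurate on the outputs of a given sampler, and it may be polynomially slower than that sampler. Without feedback, the law of the data is fixed in advance and one inverter suffices. With feedback, the data after the first refresh are produced by a process that contains the first inverter. The second inverter must invert this slower process, the third a slower one still, and $d$ refreshes cost $n^{2^{O(d)}}$. Our main result is that no relativizing method avoids this loss.

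**How the proof goes.** We cut the values of a random function into blocks of geometrically growing length. The first $j$ blocks can be evaluated, and inverted, at a price exponential in their length. Block $j+1$ is available cheaply only to someone who holds two inputs that agree on the first $j$ blocks. A sampler of bounded size cannot find many such pairs at a level beyond its budget, so a polynomially larger budget inverts it (Lemma 4.2). The hidden target and a posterior draw, however, are exactly such a pair. Each refresh therefore unlocks one more block (Lemma 5.1), and the last block identifies the target while being exponentially hard to invert (Lemma 5.2).

**What is new.**

- An oracle under which every circuit is efficiently invertible in distribution, yet posterior sampling with feedback gives an almost maximal exponential advantage (Theorem 6.1(b), (c)).
- A lower bound matching the doubly exponential cost of iterated inversion (Theorem 6.1(d)).
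- An oracle under which the equivalence of Anonymous (2026) fails once feedback and a second refresh are allowed, although either extension alone preserves it (Theorems 6.1(a) and 3.1).
- A converse with no statistical premise for sources that show $\Omega(n/\log n)$ distinct words, together with examples showing that it is sharp for relativizing proofs (Theorems 3.2 and 6.1).

A counterexample without an oracle would include a proof that one-way functions do not exist.

**Related work.** Conditional sampling in the absence of one-way functions is due to Impagliazzo & Luby (1989), Impagliazzo & Levin (1990) and Ostrovsky & Wigderson (1993). Hirahara & Nanashima (2023) derive many average-case learning algorithms from it. Iterating an inverter a constant number of times is a known method, and Theorem 3.1 only adapts it. Berman et al. (2018, footnote 4) describe the method and observe that it breaks down for superconstant adaptivity. Pass & Venkitasubramaniam (2020) iterate inversion to collapse constant-round puzzles, and show that polynomial-round puzzles exist if and only if $\mathsf{PSPACE}\not\subseteq\mathsf{BPP}$. Their honest solver is unbounded, whereas ours has only posterior draws. We know of no earlier proof that the loss from iteration is necessary.

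Our oracles borrow three ideas. Wee (2006) combines a random object that is rarely accessible with a powerful oracle to obtain average-case hardness without one-way functions. Learning an algorithm's likely queries, which we also do, goes back to Impagliazzo & Rudich (1989). Oracles that reveal more to longer queries appear in Impagliazzo (2011) and Hirahara & Nanashima (2021). Nested collisions appear in the recursive collision finder of Haitner et al. (2007), studied further by Haitner et al. (2010). That finder was designed to coexist with one-way permutations, while we must eliminate all one-wayness. The counting in Theorem 3.2 is a relative of Solomonoff's (1978) bound and of the logarithmic mistake bound of Kleinberg et al. (2026).

In language generation, Charikar & Pabbaraju (2025) study query feedback and Panigrahi et al. (2026) study helpful presentations, without running-time bounds. The computational lower bounds of Jimenez et al. (2026) and Li et al. (2026) use cryptographic assumptions and a random oracle, respectively. Both therefore live in worlds with one-way functions.

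## 2 FAMILIES, FEEDBACK AND REFRESHES

Algorithms are uniform and logarithms are binary. Integer parameters such as $d(n)$, $k(n)$ and $H(n)$ are positive, polynomially bounded, and computable in time $\mathrm{poly}(n)$.

A *family* assigns an infinite language $L_s$ to each $s\in\{0,1\}^n$. As in Anonymous (2026), membership is decidable in polynomial time given $s$, and the $i$th word of a duplicate-free enumeration is computable in time $\mathrm{poly}(n+i)$. The target $S$ is uniform. In round $t$ the source shows $X_t\in L_S$ and the generator outputs $A_t$. Put
$$V_t=\{X_1,\dots,X_t\},\qquad Z_t=(X_1,A_1,\dots,A_{t-1},X_t).$$

**Definition 2.1** (Sources). Each family comes with a *source*, which draws $X_t$ from a law $D_S(\cdot\mid Z_{t-1},A_{t-1})$ on $L_S$. Given $s,t,p$ and read access to the history, this law must be samplable within total variation distance $1/p$ in time $\mathrm{poly}(n+t+p)$. The source is *passive* if the law does not depend on the generator's outputs.

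The i.i.d. sources of Anonymous (2026) are passive sources in this sense, by truncation at their length cutoff.

An *ordinary* generator sees $1^n$ and the examples, and has a persistent random tape. It is *efficient* if each round takes time polynomial in $n$, $t$ and the total length of the examples. It *succeeds within horizon $H$* if $A_t\in L_S\setminus V_t$ for some $t\le H(n)$. A family has a *strong gap* if every efficient ordinary generator succeeds with negligible probability within every polynomial horizon. When we count steps, we sum over all rounds. A round costs at least one step, and an oracle query costs its length.

The *posterior* given a history $z=(x_1,a_1,\dots,x_t)$ is
$$\pi(s\mid z)\ \propto\ \prod_{i\le t}D_s(x_i\mid z_{i-1},a_{i-1}).$$

**Definition 2.2** (Refreshes). A *$d$-refresh generator* is an efficient generator with a parameter $q(n)$ and at most $d(n)$ rounds $N_1<N_2<\cdots$, which are polynomially bounded and computable in time $\mathrm{poly}(n)$. Before its output in round $N_j$, it receives $q$ independent draws from $\pi(\cdot\mid Z_{N_j})$. We say that *$d$ refreshes help* for a family if it has a strong gap, but some $d$-refresh generator succeeds within a polynomial horizon with probability at least $n^{-O(1)}$ at all large $n$.

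Theorem 6.1 of Anonymous (2026) shows that one-way functions exist if and only if one refresh helps for some family with an i.i.d. source.

For a pair $(Y,W)$ and a randomized algorithm $I$, write
$$\mathrm{err}(I;Y\mid W)=\mathrm{TV}\big((W,Y),(W,I(W))\big).$$
This is the average distance between $I(W)$ and the conditional law of $Y$. Changing the law of $(Y,W)$ by $\delta$ in total variation changes it by at most $2\delta$.

A polynomial-time function is *one-way* if, for every probabilistic polynomial-time (PPT) attacker and every $c$, the probability of finding a preimage is below $n^{-c}$ at all large input lengths $n$. It is *infinitely-often one-way* if this holds at infinitely many lengths.

**Fact 2.3** (Impagliazzo & Luby, 1989). *Let a PPT algorithm output $(Y_n,W_n)$ on input $1^n$, and let $c>0$. If one-way functions do not exist, some PPT $I$ has $\mathrm{err}(I(1^n,\cdot);Y_n\mid W_n)\le n^{-c}$ for infinitely many $n$. If infinitely-often one-way functions do not exist, this holds for all large $n$.*

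This is their theorem on distributional inversion, applied to the map from coins to $W_n$. See Hirahara & Nanashima (2023) for the second form. The reduction preserves the index $n$ and relativizes. A one-way family indexed by $n$ gives a one-way function by padding, because an attacker can try every padded length and check the answers.

**Lemma 2.4** (Replacing one refresh). *For a generator that learns about $S$ only through examples and posterior draws, $\pi(\cdot\mid Z_t)$ is the conditional law of $S$ given $Z_t$. Replacing the $q$ draws at round $N$ by independent runs of $I(Z_N)$ changes the joint law of the target and the whole run by at most $q\cdot\mathrm{err}(I;S\mid Z_N)$.*

*Proof.* The draws are generated from the history with fresh coins. Hence $\mathbb P[S=s,Z_t=z]$ is the product defining $\pi(s\mid z)$ times a factor that does not depend on $s$. For the second claim, the two experiments are identical before the draws. Given everything before them, the laws of the draws differ by at most $q\,\mathrm{TV}(\pi(\cdot\mid Z_N),I(Z_N))$. Afterwards the experiments follow the same rules. Average over $Z_N$. □

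## 3 WHAT INVERSION CAN SIMULATE

The results of this section hold without oracles, and also relative to every oracle.

**Theorem 3.1** (Simulation). *Fix a family, a $d$-refresh generator $A$, a polynomial horizon $H$ and an integer $c\ge1$. Say that $A'$ simulates $A$ at length $n$ if their joint laws of the target and the first $H$ rounds are within $n^{-c}$.*

1. *Suppose one-way functions do not exist, and either $d=1$ or the source is passive. Then an efficient ordinary generator simulates $A$ at infinitely many lengths.*
2. *Suppose infinitely-often one-way functions do not exist. Then an ordinary generator that runs $A$ and spends $n^{2^{O(d)}}$ further steps simulates $A$ at all large lengths.*

*Proof.* Discard refreshes after round $H$, and put $p=3dqHn^c$. We replace the refreshes in chronological order. By Lemma 2.4, error $3H/p$ at each one suffices. Sampling the source with accuracy $1/p$ changes the law of a run by at most $H/p$. It is therefore enough to achieve error $1/p$ on runs sampled in this way. Malformed answers of an inverter are replaced by $0^n$, which cannot increase its error.

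(1) Let $W_j=Z_{N_1}$ if $d=1$, and $W_j=(X_1,\dots,X_{N_j})$ if the source is passive. In both cases the $j$th posterior is a function of $W_j$, and the law of $(S,W_j)$ does not depend on the draws. Consider the sampler that picks each refresh $j$ with probability at least $1/(2d)$ and outputs $Y=S$ and $W=(j,W_j)$. Fact 2.3 gives error at most $1/(2dp)$ at infinitely many lengths. At these lengths the error is at most $1/p$ for every $j$.

(2) Consider the following sampler on input $1^m$. It picks a program $e$ of length at most $\log m$, each with probability at least $1/(2m)$. It runs $e$ for $m$ steps to get a pair $(Y,W)$, using a default pair on failure, and outputs $(Y,(e,W))$. Fact 2.3 with exponent 3 gives one algorithm $I$ such that, for all large $m$, $I(1^m,e,\cdot)$ has error at most $1/m$ for every such $e$. We may stop $I$ after $m^{\alpha}$ steps, for a constant $\alpha$.

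Put $m_j=n^{\Gamma^j}$, with an integer constant $\Gamma$ to be chosen. The program $e_j$ draws $S$ and runs $A$ against the sampled source up to round $N_j$. It answers each refresh $i<j$ using $I(1^{m_i},e_i,\cdot)$, and outputs $(S,Z_{N_j})$.

By the recursion theorem, $e_j$ can be written as a fixed text followed by $n$, $j$ and $\Gamma$. For large $n$ it has length at most $\Gamma_0\log n$ and running time at most $m_{j-1}^{\Gamma_0}$, where $\Gamma_0$ depends on neither $\Gamma$ nor $j$. Choose $\Gamma\ge\Gamma_0$ so that $m_1\ge p$. Then $I(1^{m_j},e_j,\cdot)$ has error at most $1/p$ on the output of $e_j$, which is what the $j$th replacement requires. All the calls to $I$ together take $\mathrm{poly}(n)\,m_d^{\alpha}=n^{2^{O(d)}}$ steps. □

If the source shows enough different words, no assumption about posterior sampling is needed.

**Theorem 3.2** (Many distinct words). *Suppose that for some efficient ordinary generator $B$, polynomial $H$ and constants $\epsilon,\gamma>0$, the run of $B$ satisfies*
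$$\mathbb P\big[\,|V_H|\ge\epsilon n/\log n\,\big]\ge n^{-\gamma}$$
*at all large $n$. If the family has a strong gap, then one-way functions exist.*

*Proof.* Put $r=\lceil\epsilon n/\log n\rceil-1$ and $\theta=2^{-2n/r}/H$. For large $n$ we have $\theta\ge n^{-4/\epsilon}/H$. In the run of $B$, let $W_t=(Z_t,A_t)$, and let $P_t$ be the law of $X_{t+1}$ given $W_t$, with the target averaged out.

For a fixed description $s$, call a round $t<H$ *$s$-surprising* if $X_{t+1}\in L_s\setminus V_t$ although $P_t(L_s\setminus V_t)\le\theta$. This event is determined by $W_{t+1}$ and has probability at most $\theta$ given $W_t$. Any $r$ specified rounds are therefore all $s$-surprising with probability at most $\theta^r$. The probability that some $s$ has $r$ surprising rounds is at most $2^nH^r\theta^r=2^{-n}$.

If $|V_H|\ge r+1$, then $X_{t+1}\in L_S\setminus V_t$ in at least $r$ rounds. Outside the event just bounded, one of these rounds has $P_t(L_S\setminus V_t)>\theta$. Thus
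$$\sum_{1\le t<H}\mathbb E\big[P_t(L_S\setminus V_t)\big]\ge\theta\,(n^{-\gamma}-2^{-n}).\tag{1}$$

Suppose one-way functions do not exist. Choose $t<H$ at random, each value with probability at least $1/(2H)$. Apply Fact 2.3 to a sufficiently accurate sampler of $(X_{t+1},(t,W_t))$. For any $c$, it gives an $I$ with error at most $n^{-c}$ on the true pair at infinitely many lengths.

Let a generator choose $t$ in this way and follow $B$ before round $t$. In round $t$ it computes $B$'s output privately and outputs $I(1^n,t,W_t)$. By (1), at those lengths it succeeds with probability at least
$$\frac{\theta(n^{-\gamma}-2^{-n})}{2H}-n^{-c}.$$
For large $c$ this contradicts the strong gap. □

The witness of Anonymous (2026) has $n$ words of mass $\Omega(n^{-2})$ each, so it meets the hypothesis with $H=n^3$. Hence such a family with a strong gap exists if and only if one-way functions do.

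## 4 WITHOUT ONE-WAY FUNCTIONS: TWO ORACLES

Fix an integer $K\ge4$. Let $h$ map every nonempty string $z$ to an independent uniform string of length $3|z|$. A *schedule* assigns to each length $\ell$ a list of cuts $0=a_0<a_1<\dots<a_J=3\ell$ and prices $\rho_1,\dots,\rho_J$. We suppress their dependence on $\ell$.

We use two schedules. Both have $\rho_J=2^{3\ell}$, and both have $J=1$ when $\ell<K^2$. For $\ell\ge K^2$ they are as follows.

- **Geometric.** $J=\lfloor\log_K\ell\rfloor$, with $a_j=K^j$ and $\rho_j=2^{a_j}$ for $1\le j<J$.
- **Tower.** $J=2$, $a_1=\lfloor\ell/K\rfloor$ and $\rho_1=2\tau(\ell)$. Here $\tau(\ell)$ is the least tower number that is at least $\ell$. The *tower numbers* are $1,2,4,16,\dots$, each equal to 2 raised to its predecessor.

In both schedules $a_{J-1}\le\ell/K$.

Write $h_j(z)$ for the first $a_j$ bits of $h(z)$. *Block $j$* consists of bits $a_{j-1}+1,\dots,a_j$. Two strings of equal length *agree through level $j$* if they have the same value of $h_j$. The oracle answers three kinds of query.

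- $\mathsf{Compare}(z,z')$, for $|z|=|z'|=\ell$, returns $3\ell+1$ bits. If $z=z'$ it returns $10^{3\ell}$. Otherwise it returns $0\,h_j(z)\,0^{3\ell-a_j}$, where $j$ is the first level with $h_j(z)\ne h_j(z')$, or $j=J$ if there is none.
- $\mathsf{Open}(z,j,1^t)$ returns $h_j(z)$ if $t\ge\rho_j$, and $\perp$ otherwise.
- $\mathsf{Count}(C)$ returns the number of inputs accepted by the circuit $C$. This circuit may have $\mathsf{Open}$ and $\mathsf{Count}$ gates, but no $\mathsf{Compare}$ gates.

Malformed queries receive a default answer, and a gate's answer is padded to a length determined by its type and fan-in. The *size* of a circuit is the length of its description, which exceeds its number of inputs, its number of gates and every fan-in. Thus $\mathsf{Count}$ is well defined by induction on size. The same induction gives:

> $(*)$ The answers to $\mathsf{Open}$ and $\mathsf{Count}$ queries of length at most $m$ depend only on the prefixes $h_j$ whose price is at most $m$.

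Call $m\ge2$ *admissible* if the schedule is geometric, or if it is the tower schedule and $m$ is a tower number. Given $m$, call a length $\ell\le m$ *short* if $\ell\le22K^2\log m$, and *long* otherwise. At a short length, all of $h(z)$ can be opened at price at most $m^{66K^2}$. At a long length, we need a level that a circuit of size $m$ cannot afford but its inverter can.

**Lemma 4.1** (Guard levels). *For admissible $m$, every long length has a level $g<J$, computable in time $\mathrm{poly}(m)$, such that*
$$a_g-a_{g-1}\ge11\log m,\qquad \rho_g\le m^{22K},\qquad \rho_j>m\ \text{ for all }j\ge g.$$

*Proof.* In the geometric schedule, $a_{J-1}>\ell/K^2>22\log m$. Let $g<J$ be least with $a_g\ge22\log m$. Then $a_g\le22K\log m$ and $a_g-a_{g-1}\ge a_g/2$, which gives the three claims.

In the tower schedule take $g=1$. The tower number before $m$ is $\log m$, and $\log m<\ell\le m$, so $\rho_1=2m$. Also $\rho_2=2^{3\ell}>m$ and $\lfloor\ell/K\rfloor\ge11\log m$. □

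**Lemma 4.2** (Inverting every circuit). *For each schedule there is a PPT oracle algorithm $\mathsf{Inv}$ such that the following holds with probability one over $h$. For all large admissible $m$ and every circuit $C$ of size at most $m$, with gates of all three kinds and uniform input $U$,*
$$\mathrm{err}\big(\mathsf{Inv}(1^m,C,\cdot);\,U\mid C(U)\big)\le1/m.$$

*Proof.* Call a query $\mathsf{Compare}(z,z')$ *deep* if its length is long, $z\ne z'$, and the two strings agree through the guard level. Two $\mathsf{Open}$ queries of length $\mathrm{poly}(m)$ decide whether a query is deep and, if it is not, determine its answer.

*The algorithm.* Let $M=m^4$. Run $C$ on $M-1$ independent uniform inputs, and record its $\mathsf{Compare}$ queries and their answers in a table $\Lambda$. Form $C_\Lambda$ by replacing each $\mathsf{Compare}$ gate with a subcircuit. The subcircuit answers from $\Lambda$ when it can, answers other non-deep queries using $\mathsf{Open}$, and returns zeros on the rest.

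The circuit $C_\Lambda$ has size $\mathrm{poly}(m)$ and no $\mathsf{Compare}$ gates. Given $y$, we can therefore use $\mathsf{Count}$ to count the preimages of $y$ under $C_\Lambda$ with any prescribed prefix. Sample a uniform preimage bit by bit, with total rounding error at most $2^{-m}$. If there is none, output anything.

*A circuit makes few deep queries.* Let $\Delta$ be the number of distinct deep queries in $M$ independent runs of $C$. We claim that for $m\ge64$,
$$\mathbb P_{h,\,\text{inputs}}[\Delta\ge m^2]\le16^{-m}.\tag{2}$$
Fix the inputs and all of $h$ except the guard blocks at long lengths. By $(*)$ and Lemma 4.1, this fixes the functions computed by the $\mathsf{Open}$ and $\mathsf{Count}$ gates of $C$.

Evaluate the runs in order. Expose the guard block of a long string when it first occurs as an argument of $\mathsf{Compare}$. At most $Q=2m^5$ strings are exposed. Each is determined by the earlier exposures, so its own guard block is conditionally uniform. Call an exposure a *repeat* if this block equals that of an earlier string of the same length. A repeat has conditional probability at most $Qm^{-11}$. Hence $m$ or more repeats occur with probability at most
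$$Q^m(Qm^{-11})^m=(4/m)^m\le16^{-m}.$$

Suppose there are $R<m$ repeats, and group the exposed strings by length and guard block. The group sizes $\nu_i$ satisfy $\sum_i(\nu_i-1)=R$. Every deep query is an ordered pair of distinct strings in one group, so
$$\Delta\le\sum_i\nu_i(\nu_i-1)\le R(R+1)<m^2.$$
This proves (2).

*One oracle serves all circuits.* By (2) and Markov's inequality, all but an $8^{-m}$ fraction of the functions $h$ satisfy $\mathbb P_{\text{inputs}}[\Delta\ge m^2]\le2^{-m}$. There are fewer than $2^{m+1}$ circuits of size at most $m$. By the Borel–Cantelli lemma, almost every $h$ satisfies this inequality for all large admissible $m$ and all $C$. Fix such an $h$. Since always $\Delta\le m^5$, we have $\mathbb E\Delta\le2m^2$.

*The error.* Let $\mu_i$ be the probability that run $i$ makes a deep query made in no earlier run. The runs are i.i.d., so $\mu_i$ is nonincreasing. Also $\sum_{i\le M}\mu_i\le\mathbb E\Delta$, so $\mu_M\le2/m^2$. The circuits $C$ and $C_\Lambda$ agree on an input unless $C$ makes a deep query outside $\Lambda$. Therefore
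$$\mathbb P_{\Lambda,U}[C(U)\ne C_\Lambda(U)]\le2/m^2.$$
For each $\Lambda$, the algorithm has error at most $2^{-m}$ on the pair $(U,C_\Lambda(U))$. Passing to $(U,C(U))$ and averaging over $\Lambda$ gives error at most $2^{-m}+4/m^2\le1/m$. □

**Corollary 4.3.** *Almost surely, one-way functions do not exist relative to the tower oracle. Relative to the geometric oracle, neither infinitely-often nor auxiliary-input one-way functions exist.*

An auxiliary-input one-way function (Ostrovsky & Wigderson, 1993) is a polynomial-time map $f(w,x)$ such that every PPT attacker, given $w$, fails to invert $f(w,\cdot)$ for infinitely many $w$.

*Proof.* In the geometric schedule every $m\ge2$ is admissible. Apply Lemma 4.2 to a circuit for the function, with any auxiliary input hardwired.

For the tower schedule, let $f$ have efficiently constructible circuits of size at most $n^\alpha$ on $n$-bit inputs, for $n\ge2$. The attacker looks for a tower number $m\in[n^\alpha,(n+1)^\alpha)$ and, if there is one, runs $\mathsf{Inv}$ with this $m$. There is one for infinitely many $n$. At all large such $n$, the attacker finds a preimage with probability at least $1-1/m$. □

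## 5 WITH FEEDBACK: THE WITNESS

Take parameters $2\le k(n)=o(n/\log n)$ and $\ell(n)\to\infty$ with $\ell\le(1-1/K)n$. Put $b=\lfloor n/(Kk)\rfloor$. Parse a description as
$$s=(x,u_1,\dots,u_k,\text{padding}),\qquad |x|=\ell,\quad |u_i|=b.$$
Define $w_i=01^i0u_i$, and for $z\in\{0,1\}^\ell$ define $v_{z,i}=1z1^i$. The language is
$$L_s=\{w_1,\dots,w_k\}\cup\{v_{x,i}:i\ge1\}.$$
It is regular, and its membership test and enumeration do not use the oracle. At the finitely many lengths with $b=0$, use any fixed regular language and source.

The source is deterministic.

- In round $t\le k$ it shows $w_t$.
- In round $t=i2^n$ it shows $v_{x,i}$.
- In any other round it shows $w_2$ if the previous output is some $v_{z,i}$ with $i\le3\ell+1$ and bit $i$ of $\mathsf{Compare}(x,z)$ is 1. Otherwise it shows $w_1$.

This source satisfies Definition 2.1 and eventually shows every word of $L_s$. After round $k$ and before round $2^n$, it conveys one bit per round through its choice between two known words.

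**Lemma 5.1** (Thompson sampling identifies the target). *Almost surely over $h$, there is a $J$-refresh generator with $q=1$ that, for all large $n$ and every target, outputs a fresh valid word in every round from $k+J(3\ell+1)$ on, with certainty. In the geometric schedule, $d$ refreshes suffice whenever $\ell\le K^d\log n$.*

*Proof.* The probability that $h$ has a collision on $\{0,1\}^\ell$ is at most $2^{-\ell}$. So almost surely $h$ is injective at all large lengths.

Put $z_0=0^\ell$. Starting in round $k$, the generator runs $J$ phases of $3\ell+1$ rounds each. In phase $j$ it outputs $v_{z_{j-1},1},\dots,v_{z_{j-1},3\ell+1}$. The replies spell out $\mathsf{Compare}(x,z_{j-1})$, and the last one arrives in round $k+j(3\ell+1)$. The generator then refreshes and lets $z_j$ be the first $\ell$ bits of its draw.

We show by induction that $z_j$ agrees with $x$ through level $j$. The draw is consistent with the replies, so
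$$\mathsf{Compare}(z_j,z_{j-1})=\mathsf{Compare}(x,z_{j-1}).$$
If this common answer begins with 1, then $z_j=z_{j-1}=x$. Otherwise write it as $0y$. The level $i$ at which it was cut is determined by $y$ and $h(z_{j-1})$: it is the first level at which these strings differ, or $J$ if there is none. Thus both queries were cut at the same level, and $h_i(z_j)=h_i(x)$. By the induction hypothesis $i\ge j$.

Injectivity now gives $z_J=x$. From then on the generator outputs the first $v_{x,i}$ outside $V_t$.

For the last claim, consider a phase $j\le J-d$. Here $a_j=K^j\le\ell/K^d\le\log n$, so $\rho_j\le n$. The replies reveal either $x$ or $h_j(x)$. Using $\mathsf{Count}$ on circuits with an $\mathsf{Open}$ gate, the generator finds a $z_j$ with $h_j(z_j)=h_j(x)$ in polynomial time and without a draw. Only the remaining phases, at most $d$ of them, need refreshes. □

**Lemma 5.2** (Ordinary generators fail). *For either schedule, the following holds almost surely over $h$. For every choice of parameters, every ordinary generator $A$, all large $n$ and all $T\ge1$, the probability that $A$ outputs a fresh valid word in its first $T$ steps is at most*
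$$k2^{-b}+n^4\,T\,2^{-(1-1/K)\ell}.\tag{3}$$

*Proof.* We may assume $T\le2^\ell$, since otherwise (3) exceeds one. The run then ends before round $2^n$.

A word $w_i$ is fresh only in rounds $t<i\le k$, when the generator's view is independent of $u_i$. An output specifies at most one index $i$. Hence, for every $h$, success with one of these words has probability at most $k2^{-b}$.

Say that $A$ *names* $z\in\{0,1\}^\ell$ if it outputs some $v_{z,i}$ or makes a query $\mathsf{Compare}(z,\cdot)$. Every other success names $x$. We claim that, with $h$ random as well,
$$\mathbb P[A\text{ names }x\text{ within }T\text{ steps}]\le T\,2^{a_{J-1}-\ell}.\tag{4}$$

Fix the coins of $A$, the strings $u_i$, and all of $h$ except the last blocks at length $\ell$. Since $T<\rho_J$, property $(*)$ fixes all relevant $\mathsf{Open}$ and $\mathsf{Count}$ answers. Independently of $x$, choose a uniform table $\beta$ of last blocks and one further uniform block $y$. Give $x$ the last block $y$, and give each $z\ne x$ the last block $\beta(z)$. This produces the correct joint law of $h$ and $x$.

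For each $\sigma\in\{0,1\}^{a_{J-1}}$, define a *shadow run* of $T$ steps. In it, $A$'s queries are answered using the table $\beta$, and the source replies to an output $v_{z,i}$ as if $z\ne x$ and $h(x)=\sigma y$. The shadow runs do not depend on $x$, and together they name at most $T2^{a_{J-1}}$ strings.

The value $\mathsf{Compare}(z,z')$ is determined by $h(z)$, by $h_{J-1}(z')$, and by whether $z=z'$. Consequently the real run coincides with the shadow run for $\sigma=h_{J-1}(x)$ up to and including the first time $x$ is named. So the real run names $x$ only if some shadow run does. Since $x$ is uniform and independent of the shadow runs, (4) follows.

It remains to fix $h$. For each of the at most $n$ powers of two $T\le2^\ell$, the conditional probability given $h$ exceeds $n^3$ times the bound (4) with probability at most $n^{-3}$. By the Borel–Cantelli lemma, almost surely this happens at only finitely many $n$. There are countably many generators and choices of parameters, so almost every $h$ serves them all. Rounding $T$ up to a power of two and using $a_{J-1}\le\ell/K$ gives (3). □

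## 6 THE LIMITS OF THE BARRIER

**Theorem 6.1.** *For every integer $K\ge4$ there are oracles $\mathcal O_{\rm tow}$ and $\mathcal O_{\rm geo}$ such that the following holds for every parameter $2\le k(n)=o(n/\log n)$.*

*(a) Relative to $\mathcal O_{\rm tow}$, one-way functions do not exist, yet two refreshes help for some family.*

*(b) Relative to $\mathcal O_{\rm geo}$, one PPT algorithm inverts every circuit of size at most $m$ in distribution with error $1/m$, for all large $m$. Yet for every parameter $d(n)\to\infty$, $d$ refreshes help for some family.*

*In both cases the languages are regular. At all large $n$, the source shows exactly $k$ distinct words before round $2^n$, and the refreshing generator is correct with certainty from round $O(n\log n)$ on. For $k=2$, moreover:*

*(c) In (a), and in (b) with $d=\lceil\log n\rceil$, every ordinary generator succeeds within $2^{(1-3/K)n}$ steps with probability $2^{-\Omega(n)}$.*

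*(d) In (b) with $K^d\log n\le n/2$ at all large $n$, every ordinary generator succeeds within $n^{K^d/4}$ steps with negligible probability. Some ordinary generator succeeds within $n^{2^{O(d)}}$ steps with probability at least $1-1/n$ at all large $n$.*

*Proof.* Fix an $h$ for which Lemmas 4.2, 5.1 and 5.2 hold for both schedules. The statements about inversion are Lemma 4.2 and Corollary 4.3. Use the family of Section 5 with
$$\ell=\lfloor(1-1/K)n\rfloor\ \text{ in (a)},\qquad \ell=\min\big\{\lfloor(1-1/K)n\rfloor,\ K^d\lfloor\log n\rfloor\big\}\ \text{ in (b)}.$$
Lemma 5.1 supplies the refreshing generators. Both $b$ and $\ell$ are $\omega(\log n)$, and an efficient generator takes polynomially many steps within a polynomial horizon. So (3) gives a strong gap. This proves (a) and (b).

For $k=2$, the first term of (3) is $2^{-\Omega(n)}$. In (c) we have $(1-1/K)\ell\ge(1-2/K)n-1$, so the second term is at most $2n^42^{-n/K}$.

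In (d) we have $\ell=K^d\lfloor\log n\rfloor$, so $(1-1/K)\ell\ge\frac12K^d\log n$ for large $n$. The second term of (3) is then at most $n^{4-K^d/4}$, which is negligible because $d\to\infty$. The upper bound is Theorem 3.1(2), which applies relative to $\mathcal O_{\rm geo}$ by Corollary 4.3. □

Theorem 1.1 follows. If refreshes help with success probability $n^{-\gamma}$, then a simulation with error $n^{-c}$, for $c>\gamma$, cannot be efficient. Theorems 3.1 and 3.2 therefore give the middle column of the table, and Theorem 6.1 gives the last.

The exponent in (c) approaches the best possible as $K$ grows, since trying every $x$ succeeds in $2^n\mathrm{poly}(n)$ steps. In that case $J\le d$, so the refreshing generator makes no oracle queries at all. It only draws a description, recites words of its language, and draws again.

## 7 SCOPE AND OPEN DIRECTIONS

Our counterexamples are relativized, concern uniform generators, and use a source that reads the generator's last output. They leave the i.i.d. theorem of Anonymous (2026) intact and show which extensions of it would need non-relativizing methods. The implications of Section 3 need no oracle.

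Two questions remain. We do not know whether a gap for an unbounded number of refreshes implies that $\mathsf{NP}$ is hard on average. We also do not know a natural unrelativized source, not already known to yield one-way functions, in which a posterior draw unlocks a harder inference problem at each refresh.

## REFERENCES

Anonymous. Determined but unreachable: Cryptographic barrier to language generation. Submission to ICLR 2027, 2026.

I. Berman, I. Haitner, and A. Tentes. Coin flipping of any constant bias implies one-way functions. *Journal of the ACM*, 2018. Footnote numbering follows arXiv:2105.01400.

M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. In *COLT*, 2025.

I. Haitner, J. Hoch, O. Reingold, and G. Segev. Finding collisions in interactive protocols: A tight lower bound on the round complexity of statistically-hiding commitments. In *FOCS*, 2007.

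I. Haitner, M. Mahmoody, and D. Xiao. A new sampling protocol and applications to basing cryptographic primitives on the hardness of NP. In *CCC*, 2010.

S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *FOCS*, 2021.

S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *FOCS*, 2023.

R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In *CCC*, 2011.

R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*, 1990.

R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

R. Impagliazzo and S. Rudich. Limits on the provable consequences of one-way permutations. In *STOC*, 1989.

H. Jimenez, A. Kozachinskiy, and V. Opazo. Polynomial-time mistake-bounded language generation. arXiv:2606.16077, 2026.

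J. Kleinberg and S. Mullainathan. Language generation in the limit. In *NeurIPS*, 2024.

J. Kleinberg, C. Peale, and O. Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.

X. Li, A. Han, D. Shi, J. Jiang, and J. Gao. On computational hardness of mistake-bounded language generation: A random-oracle query separation. arXiv:2608.05029, 2026.

R. Ostrovsky and A. Wigderson. One-way functions are essential for non-trivial zero-knowledge. In *ISTCS*, 1993.

D. Panigrahi, F. Wei, and I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881, 2026.

R. Pass and M. Venkitasubramaniam. Is it easier to prove theorems that are guaranteed to be true? In *FOCS*, 2020.

R. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 1978.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

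H. Wee. Finding Pessiland. In *TCC*, 2006.
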